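# Convergence and Optimal Cost of Hamiltonian Learning Using Quantum Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trusted quantum simulator can learn the Hamiltonian of an untrusted one by trying to undo its evolution. Wiebe, Granade, Ferrie and Cory found numerically that a Bayesian algorithm of this kind learns $d$ Ising couplings to quadratic loss $\delta$ in $O(d\log(1/\delta))$ experiments. We prove this scaling for every interaction graph and every prior, after inserting one random factor in the evolution time. The proof extends to non-commuting models at a cost polynomial in a condition number. We also give an algorithm that evaluates no likelihoods. It learns a mixed-field Ising ring at the Heisenberg limit, with polynomial overhead and without interrupting the evolution. Finally, we determine the optimal number of uninterrupted two-outcome experiments for every linear model. As $\delta\to0$, it is $(1+o(1))\frac d2\log_2(1/\delta)$ if the spectrum locally determines the parameters, and $\Theta(1/\delta)$ otherwise.

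---

Analog quantum simulators are built for regimes where classical computation fails, so their output is hard to check classically. One remedy is to learn the Hamiltonian that the device implements with the help of a second, trusted simulator. In the scheme of Wiebe, Granade, Ferrie and Cory [1], the untrusted device evolves a state once, the trusted device tries to reverse the evolution, and the measurement result is fed to Bayes' rule. These are called interactive quantum likelihood evaluation (IQLE) experiments. Simulations of frustrated Ising models in [1] indicate that the quadratic loss after $N$ experiments falls as $e^{-\gamma N}$ with $\gamma\propto1/d$. The supporting analysis treats one parameter and assumes a Gaussian posterior [1,2]. Ref. [1] also notes that $\Omega(d\log(1/\delta))$ two-outcome experiments are necessary, and leaves open whether this bound is tight.

Later work has produced rigorous many-body algorithms of two kinds. Those that leave the evolution undisturbed have guarantees of order $1/\delta$ experiments [3–5]. Those that reach the Heisenberg limit, a total evolution time of order $\delta^{-1/2}$, interleave gates with the evolution or add control fields [6–10]. Dutkiewicz, O'Brien and Schuster [7] showed that control is necessary when the model has a direction that preserves the spectrum. They also argued, assuming eigenstate thermalization, that the method of [1] should reach the Heisenberg limit when only a few parameters are unknown. To our knowledge, neither this prediction nor the scaling reported for frustrated graphs has been proved.

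We address these questions with three theorems. The first gives the convergence rate of Bayesian learning, the second removes the cost of likelihood evaluation, and the third identifies exactly when the lower bound of [1] is tight. The key observation for the first is that, given the data, the true Hamiltonian and the guesses drawn from the posterior are exchangeable. This replaces any assumption about the shape of the posterior.

To fix notation, consider $n$ qubits, and let $\langle A,A'\rangle=2^{-n}\mathrm{Tr}A^\dagger A'$ and $\|A\|_p=(2^{-n}\mathrm{Tr}|A|^p)^{1/p}$. A *model* is a family
$$H(x)=H_0+V(x),\qquad V(x)=\sum_{j=1}^d x_jV_j ,$$
where $H_0$ and the $V_j$ are known, Hermitian and traceless, and the $V_j$ are orthonormal. Every identifiable linear model takes this form after a linear change of parameters, up to a multiple of the identity. The unknown $x$ lies in a compact convex set $\Theta\subset\mathbb R^d$ of diameter $R$. The loss of an estimate $\hat x$ is the squared Euclidean distance $|\hat x-x|^2$.

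Let $\mathcal D_x(A)=\sum_\lambda\Pi_\lambda A\Pi_\lambda$, where the $\Pi_\lambda$ are the spectral projectors of $H(x)$. Define
$$\kappa=\inf_{x\in\Theta}\min_{|v|=1}\|\mathcal D_xV(v)\|_2,\qquad \beta=\max_{|v|=1}\|V(v)\|_4,\qquad \chi=\beta^2/\kappa\ge1 .$$
Thus $\kappa$ measures how much of a perturbation is conserved, and $\kappa=1$ for commuting models. A Hermitian sum $A$ of Pauli strings of weight at most $k$ obeys $\|A\|_q\le(q-1)^{k/2}\|A\|_2$ for $q\ge2$ [11]. Hence $\beta\le3^{k/2}$ for $k$-local models, and $\chi\le9$ for the Ising model $\sum x_{uv}Z_uZ_v$ on any graph.

We consider the following IQLE experiment. The system starts maximally entangled with a reference and evolves under $H(x)$ for time $t$. The trusted simulator applies $e^{iH(a)t}$, and both registers are measured in the Bell basis. The outcome is a Pauli string $P$ with likelihood
$$p_{x|a}(P)=\big|\langle P,e^{iH(a)t}e^{-iH(x)t}\rangle\big|^2 .$$
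For Ising models no reference is needed: this is exactly the likelihood of the experiment in [1], with input $|+\rangle^{\otimes n}$ and measurement in the $X$ basis.

The particle guess heuristic of [1] draws two points $a,b$ from the current posterior, inverts with $H(a)$, and sets $t=1/|a-b|$. We draw $a,b$ independently and take
$$t\ \text{ uniform on }\ \big[0,\min(1/|a-b|,T)\big]. \tag{1}$$
Here $T\le\infty$ is an optional cap, which we take to be finite if the prior has atoms. The posterior is updated exactly, and $\hat x_N$ denotes its mean after $N$ experiments.

**Theorem 1.** *There is a universal constant $C$ with the following property. For every model with $\kappa>0$ there are $K\le C\chi^2$ and an integer $m\le C\chi^Cd$ such that, for every prior on $\Theta$ and $x$ drawn from it,*
$$\mathbb E\,|\hat x_N-x|^2\le16R^2\,(3/4)^{\lfloor N/m\rfloor}. \tag{2}$$
*This holds without a cap, and with any caps satisfying $T\ge(K/R)(4/3)^{l/2}$ in block $l=0,1,\dots$ of $m$ experiments. With the smallest such caps, expected loss $\delta$ is reached in total evolution time at most $C\chi^Cd/\sqrt\delta$.*

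For Ising models this gives $\gamma\ge c/d$ with a universal $c>0$, however frustrated the graph and however multimodal the prior. The same holds for every commuting model of bounded locality. Appendices A and B contain the proof. Appendix B also shows that the theorem tolerates known depolarizing noise, and that it holds with $\kappa$ replaced by $1$ for *every* model if the simulators can be swapped repeatedly. The randomness in (1) cannot be dropped. With the original deterministic time, for each $N$ there is a prior on one coupling in $[0,1]$ that leaves expected loss at least $1/(200N)$.

We next assess the cost, which [1] measures by the number of trusted simulations. The estimate there is proportional to the number of particles and to $\delta^{-2}$, because a likelihood must be sampled for every particle. Both factors can be removed.

**Theorem 2.** *Suppose $\kappa>0$, $\delta\le R^2/4$ and $\eta\le1/2$. Given $\kappa$ and $\beta$, the algorithm of Appendix C attains loss at most $\delta$ with probability at least $1-\eta$, for every $x\in\Theta$, using*
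$$O\!\left(\chi^{10}\,d\,\log\frac{R^2}{\delta}\,\log\frac{\chi\log(R^2/\delta)}{\eta}\right)$$
*experiments and total evolution time $O(\chi^8d\log(\chi/\eta)/\sqrt\delta)$. Each experiment uses one untrusted evolution and two trusted evolutions of the same total duration. No other simulations are needed.*

It remains to ask which models allow exponential convergence under any protocol. Call an experiment *uninterrupted* if it prepares a state of the system and ancillas, applies $e^{-iH(x)t}$ once for some $t$, and measures. Later experiments may depend on earlier outcomes. The experiments in Theorems 1 and 2 are of this kind. Call a model *rigid* if the map $x\mapsto(\mathrm{Tr}H(x)^k)_{k=1}^{2^n}$ has a Jacobian of rank $d$ at some point.

**Theorem 3.** *Fix a model and a prior with bounded density. Let $N^*(\delta)$ be the least number of uninterrupted two-outcome experiments that attain loss at most $\delta$ with probability at least $2/3$. As $\delta\to0$,*
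$$N^*(\delta)=\begin{cases}\frac d2\log_2(1/\delta)+O\big((\log\log(1/\delta))^2\big)&\text{if the model is rigid,}\\[2pt] \Theta(1/\delta)&\text{otherwise.}\end{cases}$$
*In the rigid case, total evolution time $O(\delta^{-1/2})$ suffices. In the other case, the lower bound holds for measurements with any number of outcomes. The implied constants depend on the model and the prior.*

The counting bound of [1] is therefore tight precisely for rigid models, where each experiment can be made to yield a full bit. The $\Omega(1/\delta)$ bound is a Bayesian version of the obstruction found in [7]. Our contribution is that there is no other obstruction, together with the leading constant. The proof is in Appendix D.

As an illustration, consider the quantum Ising model
$$H=\sum_{\{u,v\}\in G}J_{uv}Z_uZ_v+\sum_uh_uZ_u+\sum_ug_uX_u . \tag{3}$$

**Proposition 4.**

*(a) On a ring of $n\ge5$ qubits with uniform unknown values $(J,h,g)\in[2/3,1]^3$, we have $\chi=O(n)$.*

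*(b) With all coefficients independent and unknown, the model is rigid on the complete graph with $n\ge4$. It is also rigid on any graph in which every vertex has two non-adjacent neighbors.*

*(c) On an open chain of $n\ge2$ qubits with all $h_u=0$ and the other coefficients independent and unknown, the model is not rigid.*

Appendix E gives the proof. Part (a) and Theorem 2 show that a standard thermalizing spin chain can be learned at the Heisenberg limit without control, with overhead polynomial in $n$. This confirms the prediction of [7] for that model, with no thermalization hypothesis. Part (b) and Theorem 3 reduce the number of control-free experiments for disordered non-commuting models from order $1/\delta$ to order $\log(1/\delta)$. In that case the hidden constants may grow exponentially with $n$, as [7] leads one to expect.

In conclusion, the exponential error scaling seen in [1] holds for all Ising graphs once the evolution time is randomized, and its reach beyond commuting models is decided by the spectrum. Our constants are large and have not been optimized. Theorem 1 concerns exact Bayesian updates, so it does not certify a particle filter, although Theorem 2 supplies an efficient substitute. We also do not settle whether the deterministic heuristic attains the same rate for the uniform prior on frustrated graphs.

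## Appendix A: Likelihoods of Inversion Experiments

Write $U_y(t)=e^{-iH(y)t}$ and $W_{y|a}=U_a(t)^\dagger U_y(t)$, so that $p_{y|a}(P)=|\langle P,W_{y|a}\rangle|^2$. All parameters in this appendix lie in $\Theta$. Let $\mathsf h(p,p')=\|\sqrt p-\sqrt{p'}\|_{\ell_2}$ be the Hellinger distance. Its square is jointly convex, and
$$\mathsf h^2/2\le\mathrm{TV}\le\mathsf h,\qquad \mathrm{KL}\ge\mathsf h^2 .$$

Duhamel's formula gives $\|U_y-U_{y'}\|_p\le t\|V(y-y')\|_p$. The Pauli strings form an orthonormal basis, and $1-p_{y|a}(\mathbb 1)=\min_c\|W_{y|a}-c\|_2^2$. Hence
$$\mathsf h(p_{y|a},p_{y'|a})\le t|y-y'|,\qquad 1-p_{y|a}(\mathbb 1)\le t^2|y-a|^2,\qquad \|W_{y|a}-1\|_4\le\beta t|y-a| . \tag{A1}$$

Put $V_s=U_a(s)^\dagger V(y-a)U_a(s)$. Then $\partial_tW_{y|a}=-iV_tW_{y|a}$, so
$$W_{y|a}=1-iA+\mathcal E,\qquad A=\int_0^tV_s\,ds,\qquad \mathcal E=-i\int_0^tV_s\,(W_{y|a}(s)-1)\,ds .$$
The operator $A$ is Hermitian and traceless. The map $\mathcal D_a$ is an orthogonal projection, and $\mathcal D_aA=t\,\mathcal D_aV(y-a)$. With Hölder's inequality and (A1), this yields
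$$\|A\|_2\ge\kappa t|y-a|,\qquad \|\mathcal E\|_2\le\tfrac12\beta^2t^2|y-a|^2 . \tag{A2}$$
Hypercontractivity is used for a similar purpose in Hamiltonian certification [12].

### 1. Comparison of three hypotheses

A given inversion may fail to distinguish two distant hypotheses, because the measurement loses signs. Among three hypotheses, however, some choice of roles succeeds.

**Lemma 1.** *Suppose three points have diameter $\Delta$ and $t\Delta\le1/(40\chi)$. Then they can be labeled $a,y,y'$ so that $\mathsf h(p_{y|a},p_{y'|a})\ge\kappa t\Delta/4$.*

*Proof.* Number the points so that $|y_1-y_2|=\Delta$, and put $\tau=t\Delta$. Since $W_{a|y}=W_{y|a}^\dagger$, we have $p_{y|a}=p_{a|y}$. There are thus three distributions $p_{12},p_{23},p_{13}$, and any two share an index that can serve as $a$.

Expand $W_{2|1}=1-iA+\mathcal E$ and $W_{3|2}=1-iA'+\mathcal E'$. From $W_{3|1}=W_{2|1}W_{3|2}$, (A1), (A2) and Hölder's inequality,
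$$\|W_{3|1}-1+i(A+A')\|_2\le2\beta^2\tau^2 .$$
Let $u,u'$ be the real vectors of Pauli coefficients of $A,A'$. On the non-identity strings, $\sqrt{p_{12}},\sqrt{p_{23}},\sqrt{p_{13}}$ are therefore within $2\beta^2\tau^2$ in $\ell_2$ of the entrywise absolute values $|u|,|u'|,|u+u'|$.

For each $P$, the numbers $|u_P|,|u'_P|,|u_P+u'_P|$ equal $s,s',s+s'$ in some order, with $s,s'\ge0$. The sum of their squared pairwise differences is at least $s^2+s'^2\ge u_P^2/2$. Summing over $P$, two of the three vectors are at distance at least $\|A\|_2/\sqrt6$. The corresponding Hellinger distance is at least $\kappa\tau/\sqrt6-4\beta^2\tau^2\ge\kappa\tau/4$. ∎

### 2. The echo at long times

**Lemma 2.** *Let $\sigma=1/(32\chi^4)$. If $\tau\ge2/|y-a|$, the average of $1-p_{y|a}(\mathbb 1)$ over $t\in[0,\tau]$ is at least $\sigma$.*

*Proof.* Let $f(t)=(1-p_{y|a}(\mathbb 1))^{1/2}$ and $t_0=1/(\chi|y-a|)\le\tau/2$. By (A2),
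$$f(t_0)\ge\frac\kappa\chi-\frac{\beta^2}{2\chi^2}=\frac{\kappa}{2\chi}\ge\frac1{2\chi^2}.$$
The quantity $f(t)$ is the trace distance between the Choi states of $U_y(t)$ and $U_a(t)$. This distance is invariant under left and right multiplication by unitaries, so the triangle inequality gives $f(t_0)\le f(t)+f(t+t_0)$. Hence $f(t)^2+f(t+t_0)^2\ge f(t_0)^2/2$. Integrating over $[0,\tau-t_0]$ gives $\int_0^\tau f^2\ge\tau f(t_0)^2/8\ge\tau\sigma$. ∎

## Appendix B: Error Scaling for Bayesian Inference

Let $B(z,r)$ be the closed ball. For a distribution $\nu$ on $\Theta$, define
$$q_\nu(r)=1-\max_z\nu(B(z,r)),\qquad \Psi(\nu)=\int_0^\infty\sqrt{q_\nu(r)}\;r\,dr\le R^2/2 .$$
Independent $y,y'\sim\nu$ satisfy $\Pr(|y-y'|>2r)\le2q_\nu(r)$. Therefore
$$\mathrm{Tr}\,\mathrm{Cov}(\nu)=\tfrac12\mathbb E|y-y'|^2\le8\int_0^\infty q_\nu(r)\,r\,dr\le8\Psi(\nu). \tag{B1}$$

We study one block of $m$ experiments whose caps are all at least $T$. Let $\nu_0$ be the distribution at the start of the block, $\nu_j$ the posterior after $j$ experiments, and $q_j=q_{\nu_j}$. For each set $S$, $\nu_j(S)$ is a martingale. Doob's inequality therefore gives
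$$\Pr\big(\max_j\nu_j(S)>s\big)\le\nu_0(S)/s . \tag{B2}$$
Also, $\sqrt{q_j(r)}$ is a supermartingale, because it is a concave function of $\nu_j$. We write $\bar p$ for the likelihood averaged over the current posterior, and $p_S$ for its conditional average over $S$.

### 1. Information gained from a spread posterior

Charging each experiment against a finite entropy budget is a familiar device in posterior sampling and adaptive estimation [13,14]. What we need is a gain per experiment that is independent of $d$ and of the posterior.

Fix $\alpha\in(0,1)$, $L\ge1$ and $r\ge1/T$. Let $\mathcal B$ be a ball of radius $Lr$ with $\nu_0(\mathcal B^c)=q_0(Lr)$. A volume argument partitions $\mathcal B$ into at most $(97\chi L)^d$ cells of diameter at most $r/(24\chi)$. Count $\mathcal B^c$ as one more cell, and let $Q(y)$ be the cell containing $y$. The entropy of $Q(x)$ is at most $S_0=d\ln(98\chi L)$.

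**Lemma 3.** *Suppose the current posterior satisfies $q_\nu(r)>\alpha$ and $\nu(\mathcal B^c)\le\alpha/2$. Then the next experiment has mutual information at least $I_0=c\,\alpha^2/(\chi^5L^3)$ with $Q(x)$, where $c>0$ is universal.*

*Proof.* For every $a$ we have $\nu(\mathcal B\setminus B(a,r))\ge\alpha/2$. If $a\in\mathcal B$ and $b\in\mathcal B\setminus B(a,r)$, then $r<|a-b|\le2Lr$ and the cap is inactive. So, given $a\in\mathcal B$, the time $t$ has density at least $r\alpha/2$ on $[0,1/(2Lr)]$.

Let $a,y,y'$ be independent samples from $\nu$. Let $\mathcal G$ be the event that all three lie in $\mathcal B$ and have diameter greater than $r$. It is symmetric in the three points and has probability at least $\alpha/8$. Set
$$t_1=\frac1{80\chi Lr},\qquad h_0=\frac1{1920\chi^2L}.$$
On $\mathcal G$, for $t\in[t_1/2,t_1]$, Lemma 1 provides a labeling with Hellinger distance at least $\kappa/(640\chi L)\ge3h_0$. By (A1) and convexity, replacing a likelihood by its average over a cell moves it by at most $t_1r/(24\chi)=h_0$. Some labeling therefore has $\mathsf h(p_{Q(y)},p_{Q(y')})\ge h_0$. By exchangeability,
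$$\mathbb E\big[1_{\mathcal G}\,\mathsf h^2(p_{Q(y)},p_{Q(y')})\big]\ge\frac13\cdot\frac\alpha8\,h_0^2\qquad(t_1/2\le t\le t_1).$$

Given the past, the design $(a,t)$ is independent of $x$. The mutual information is thus
$$\mathbb E\,\mathrm{KL}(p_{Q(y)}\|\bar p)\ \ge\ \tfrac14\,\mathbb E\,\mathsf h^2(p_{Q(y)},p_{Q(y')})\ \ge\ \frac14\cdot\frac{r\alpha}2\cdot\frac{t_1}2\cdot\frac{\alpha h_0^2}{24},$$
where the first step uses $\mathrm{KL}\ge\mathsf h^2$ and the triangle inequality. ∎

Let $j_*$ be the first step at which a hypothesis of Lemma 3 fails. Mutual information is the expected drop in the entropy of $Q(x)$, so $mI_0\Pr(j_*>m)\le S_0$. At step $j_*$, either $q_{j_*}(r)\le\alpha$ or $\nu_{j_*}(\mathcal B^c)>\alpha/2$. Optional stopping and (B2) give
$$\mathbb E\sqrt{q_m(r)}\le\sqrt\alpha+\frac{S_0}{mI_0}+\frac2\alpha\,q_0(Lr). \tag{B3}$$

### 2. Elimination of distant hypotheses

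Set $K=16/\sqrt\sigma$.

**Lemma 4.** *Let $r\ge K/T$ and $F=B(z,r)^c$. If $\nu(B(z,r/K))\ge1-\sigma/8$, then the next posterior $\nu'$ obeys*
$$\mathbb E\sqrt{\nu'(F)}\le(1-\sigma^4/256)\sqrt{\nu(F)} .$$

*Proof.* Assume $\nu(F)>0$. By Bayes' rule,
$$\mathbb E\sqrt{\nu'(F)}=\sqrt{\nu(F)}\,\Big(1-\tfrac12\mathbb E\,\mathsf h^2(p_F,\bar p)\Big).$$
With probability at least $1/2$, $a\in B(z,r/K)$. For such $a$, let $\rho$ be the least radius with $\nu(B(a,\rho))\ge1-\sigma/4$. Since $\nu(B(a,2r/K))\ge1-\sigma/8$, the event $\rho\le|a-b|\le2r/K$ has probability at least $\sigma/8$.

On this event, $t$ is uniform on $[0,1/w]$ for some $w\in[\rho,2r/K]$. With probability $\sqrt\sigma/2$ it lies in $[0,\tau]$, where $\tau=\sqrt\sigma/(2w)$. For such $t$, (A1) gives
$$1-\bar p(\mathbb 1)\le\sigma/4+t^2\rho^2\le\sigma/2 .$$
On the other hand, every $y\in F$ has $|y-a|\ge r/2$, while $\tau\ge4/r$. By Lemma 2, the average of $1-p_F(\mathbb 1)$ over $[0,\tau]$ is at least $\sigma$.

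The average of $\bar p(\mathbb 1)-p_F(\mathbb 1)$ is then at least $\sigma/2$, so that of $\mathsf h^2(p_F,\bar p)$ is at least $\sigma^2/4$. Altogether,
$$\mathbb E\,\mathsf h^2(p_F,\bar p)\ge\frac12\cdot\frac\sigma8\cdot\frac{\sqrt\sigma}2\cdot\frac{\sigma^2}4\ge\frac{\sigma^4}{128}. \qquad ∎$$

Choose $z$ to attain $q_0(r/K)$, so that $\nu_0(F)\le q_0(r/K)$. Apply Lemma 4 for as long as its hypothesis holds, and bound the probability that it ever fails by (B2). Since $q_m(r)\le\nu_m(F)$,
$$\mathbb E\sqrt{q_m(r)}\le\Big(1-\frac{\sigma^4}{256}\Big)^m\sqrt{q_0(r/K)}+\frac8\sigma\,q_0(r/K). \tag{B4}$$

### 3. Decay of the Bayes risk

We now prove Theorem 1. Choose, in this order,
$$\theta=\frac1{4K^2},\qquad q_*=\Big(\frac{\theta\sigma}{16}\Big)^2,\qquad \alpha=\frac{\theta^2q_*}4,\qquad L=\sqrt{8/\alpha}.$$
Let $m$ be the least integer with $(1-\sigma^4/256)^m\le\theta/2$ and $S_0/(mI_0)\le\sqrt\alpha$. Each of $\sigma,\theta,q_*,\alpha,L,I_0$ is a constant times a power of $\chi$, so $m\le C\chi^Cd$.

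Let $r\ge K/T$. If $q_0(r/K)\le q_*$, then (B4) gives $\mathbb E\sqrt{q_m(r)}\le\theta\sqrt{q_0(r/K)}$. Otherwise we use (B3), in which $2\sqrt\alpha=\theta\sqrt{q_*}\le\theta\sqrt{q_0(r/K)}$. In both cases,
$$\mathbb E\sqrt{q_m(r)}\le\theta\sqrt{q_0(r/K)}+\frac2\alpha\sqrt{q_0(Lr)} .$$
Integrate against $r\,dr$, using $q_m\le1$ for $r<K/T$. This gives
$$\mathbb E\Psi(\nu_m)\le\Big(\theta K^2+\frac2{\alpha L^2}\Big)\Psi(\nu_0)+\frac{K^2}{2T^2}=\frac{\Psi(\nu_0)}2+\frac{K^2}{2T^2}.$$

This holds for every $\nu_0$, so it can be applied conditionally to each block. In block $l$ the last term is at most $(R^2/2)(3/4)^l$. By induction, $\mathbb E\Psi\le2R^2(3/4)^l$ after $l$ blocks, and $\mathbb E\Psi$ does not increase within a block. The expected loss of the posterior mean is the expected trace of the posterior covariance, so (B1) proves (2).

Loss $\delta$ is reached after $\lceil\log_{4/3}(16R^2/\delta)\rceil$ blocks. The smallest allowed caps grow geometrically, so their sum over all these experiments is $O(mK/\sqrt\delta)$. ∎

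### 4. Robustness to noise and repeated swaps

Suppose that, with known probability $\varepsilon<1$, the outcome is replaced by a sample from a fixed distribution, and that Bayes' rule uses the noisy likelihood. Total variation distances are then multiplied by $1-\varepsilon$. The distance $h_0$ between cell averages in Lemma 3 becomes at least $(1-\varepsilon)h_0^2/2$, and the gap $\sigma/2$ in Lemma 4 becomes $(1-\varepsilon)\sigma/2$. The proof goes through with $m$ larger by a factor polynomial in $\chi/(1-\varepsilon)$.

Suppose instead that forward and inverse evolutions can be alternated, as proposed in [7] and used in [8]. In the limit of many slices, $W_{y|a}=e^{-iV(y-a)t}$. Then (A1) and (A2) hold with $A=tV(y-a)$ and $\kappa=1$. Lemma 1 holds because these operators $A$ add exactly. Lemma 2 holds on comparing $W_{y|a}(t)$ with the identity.

Finitely many slices suffice. If $\Lambda$ bounds the operator norm of $H$ on $\Theta$, then $\lceil t^2\Lambda^2/\zeta\rceil$ slices approximate $W_{y|a}$ within $\zeta$. Taking $\zeta=\min(h_0/4,\sigma/8)$ at most halves the two gaps above. Theorem 1 then holds with $\chi=\beta^2$ for every model.

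### 5. Necessity of random evolution times

Take $H=xZ_1Z_2$, for which the nontrivial outcome has probability $\sin^2((x-a)t)$. Use the rule $t=1/|a-b|$, with $b$ conditioned to differ from $a$. Fix $N$ and a small $\zeta>0$. Let the prior be uniform on $11N$ points, starting with $z_1=1$ and $z_2=1/2$. For $j\ge3$, choose $z_j\in(0,\zeta z_{j-1}^2]$ so that $z_k/z_j$ is within $\zeta$ of $\pi\mathbb Z$ for all $k<j$. Dirichlet's simultaneous approximation theorem permits this.

If $\{a,b\}=\{z_j,z_{j'}\}$ with $3\le j<j'$, then $|t-1/z_j|\le2\zeta$. Hence $tz_k$ is within $3\zeta$ of $\pi\mathbb Z$ for every $k\ne j$. All points except $z_j$ thus have the same likelihood up to $O(\zeta)$.

Let $x=z_1$ and $\zeta\to0$. There are finitely many records, and we may discard those whose probability tends to zero. Until $z_1$ or $z_2$ is drawn, at least $10N$ points, including these two, keep asymptotically equal weights. The probability of drawing either in $N$ steps is therefore at most $4N/(10N-1)+o(1)<1/2$.

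Records in which neither is drawn have asymptotically the same probability under $z_1$ and $z_2$. Any estimate has $|\hat x-z_1|^2+|\hat x-z_2|^2\ge1/8$. The Bayes risk is consequently at least $(1-o(1))/(176N)$, which exceeds $1/(200N)$ for small $\zeta$.

## Appendix C: Learning Without Likelihood Evaluations

We prove Theorem 2. The algorithm keeps one estimate $\mu\in\Theta$ and moves it using a signal linear in $x-\mu$. The geometric schedule follows robust phase estimation [15], and the random splitting time is borrowed from the stochastic parameter shift rule [16].

Write $|A\rangle=(A\otimes1)|\Phi\rangle$, where $|\Phi\rangle$ is maximally entangled, so that $\langle A|A'\rangle=\langle A,A'\rangle$. The vectors
$$|j,\pm\rangle=\big(d^{-1/2}|\mathbb 1\rangle\mp i|V_j\rangle\big)/\sqrt2$$
satisfy $\sum_{j,\pm}|j,\pm\rangle\langle j,\pm|=|\mathbb 1\rangle\langle\mathbb 1|+\sum_j|V_j\rangle\langle V_j|$, which is a projector. Together with its complement, they define a measurement. Suppose the $V_j$ are sums over disjoint, polynomially large sets of Pauli strings, as in all our examples. In the Bell basis, $|\mathbb 1\rangle$ and the $|V_j\rangle$ are then known sparse vectors with disjoint supports, so the measurement has a polynomial-size circuit.

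In one experiment, draw $s$ uniformly from $[0,t]$, apply
$$e^{iH(\mu)(t-s)}\,e^{-iH(x)t}\,e^{iH(\mu)s}=U_\mu(s)\,W_{x|\mu}\,U_\mu(s)^\dagger$$
to half of $|\Phi\rangle$, and measure. On outcome $(j,\pm)$, let $Y$ be $\pm\sqrt d$ times the $j$th unit vector of $\mathbb R^d$. Otherwise let $Y=0$.

Define
$$\bar V_j=\frac1t\int_0^tU_\mu(s)^\dagger V_jU_\mu(s)\,ds,\qquad w_0=\langle\mathbb 1,W_{x|\mu}\rangle,\qquad w_j=\langle\bar V_j,W_{x|\mu}\rangle .$$
Born's rule gives $\mathbb EY_j=2\,\mathrm{Re}(i\,w_0^*w_j)$. The real matrix $\Gamma_{jk}=\langle\bar V_j,\bar V_k\rangle$ satisfies $\kappa^2\le\Gamma\le1$, by the argument for (A2). The expansion in Appendix A yields
$$w_j=-it\,(\Gamma(x-\mu))_j+\langle\bar V_j,\mathcal E\rangle,\qquad |w_0-1|\le\|\mathcal E\|_2 .$$
For each $s$ the conjugated $V_j$ are orthonormal. By Bessel's inequality and convexity, the vectors $(\langle\bar V_j,\mathcal E\rangle)_{j}$ and $(w_j)_{j\ge1}$ have norms at most $\|\mathcal E\|_2$ and $1$, respectively. Hence
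$$|\mathbb EY-2t\,\Gamma(x-\mu)|\le4\|\mathcal E\|_2\le2\beta^2t^2|x-\mu|^2 . \tag{C1}$$

Suppose $|x-\mu|\le\rho$, and take $t=\kappa^2/(4\beta^2\rho)$. Let $\bar Y$ be the mean of $N'$ experiments. Since $|Y|\le\sqrt d$, McDiarmid's inequality gives
$$|\bar Y-\mathbb EY|\le\sqrt{d/N'}\,\Big(1+\sqrt{2\ln(1/\eta')}\Big)$$
except with probability $\eta'$. With $N'=O(\beta^4\kappa^{-8}d\log(1/\eta'))$, this is at most $\kappa^4/(8\beta^2)=\kappa^2t\rho/2$.

Let the new estimate $\mu'$ be the projection of $\mu+\bar Y/(2t)$ onto $\Theta$. Projection does not increase the distance to $x$, so (C1) gives
$$|x-\mu'|\le(1-\kappa^2)\rho+\beta^2t\rho^2+\frac{\kappa^2\rho}4=\Big(1-\frac{\kappa^2}2\Big)\rho .$$

Start at any point of $\Theta$ with $\rho=R$, and stop when $\rho\le\sqrt\delta$. This takes $M=O(\kappa^{-2}\log(R^2/\delta))$ rounds. In the $k$th round from the end, take $\eta'=\eta/(2k^2)$. The total failure probability is below $\eta$, and the number of experiments is $O(\beta^4\kappa^{-8}dM\log(M/\eta))$.

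In the $k$th round from the end, $t\le\kappa^2(1-\kappa^2/2)^{k-1}/(4\beta^2\sqrt\delta)$. Summing gives total time $O(\beta^2\kappa^{-8}d\log(1/(\kappa\eta))/\sqrt\delta)$. Both bounds imply those stated. ∎

## Appendix D: Conditions for Exponential Error Scaling

We prove Theorem 3. Constants here may depend on the model and the prior.

### 1. Generic structure of the spectrum

Let $k_0$ be the largest number of distinct eigenvalues of any $H(x)$. It is attained exactly where the polynomial $\det(\mathrm{Tr}H(x)^{j+k})_{j,k=0}^{k_0-1}$ is nonzero. There the distinct eigenvalues $\lambda_j$ and their projectors $\Pi_j$ are locally analytic, with locally constant multiplicities $m_j$. Moreover,
$$\partial_v\mathrm{Tr}H^k=k\sum_jm_j\lambda_j^{k-1}\,\partial_v\lambda_j .$$
By the Vandermonde determinant, the Jacobians of the moments and of the eigenvalues have the same kernel. The moments are polynomials, so their Jacobian has maximal rank off a null algebraic set.

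Thus there is an open set $\Omega$ of full measure on which $\partial\lambda$ has constant rank, and this rank is $d$ exactly when the model is rigid. A Jacobian argument of this kind appears in [17].

We also need ordinary tomography. The Choi state of $U_x(t)$ equals
$$|\mathbb 1\rangle\langle\mathbb 1|-it\big(|H(x)\rangle\langle\mathbb 1|-|\mathbb 1\rangle\langle H(x)|\big)+O(t^2),$$
where the remainder is measured in $C^1(\Theta)$. For a small fixed $t$, this is a bi-Lipschitz function of $x$. Measuring Pauli observables therefore locates $x$ within $\zeta$, with probability $0.99$, in $O(\zeta^{-2})$ two-outcome experiments. In particular, $N^*(\delta)=O(1/\delta)$ for every model.

### 2. Rigid models

For each value of its random seed, a protocol with $N$ two-outcome experiments has at most $2^N$ outputs. Each output is acceptable on a set of prior mass $O(\delta^{d/2})$. Hence $N^*\ge\frac d2\log_2(1/\delta)-O(1)$, which is the counting argument of [1].

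For the upper bound, note that $H$ is traceless, so the gaps $\omega_j=\lambda_j-\lambda_1$ also have a Jacobian of rank $d$ on $\Omega$. Each point of $\Omega$ is therefore the center of a ball on which some $d$ gaps are bi-Lipschitz coordinates and the projectors are Lipschitz. Finitely many of the concentric half-radius balls cover a set of prior mass $0.95$. We assume that $x$ lies in this set, so all constants are uniform.

Suppose we know $\mu$ with $|\mu-x|\le\zeta$, where $\zeta$ is small enough to identify such a ball containing both points. Let $e_j$ be a unit eigenvector of $H(\mu)$ with eigenvalue $\lambda_j(\mu)$. Then $\|(1-\Pi_j(x))e_j\|=O(\zeta)$, so
$$\|U_x(t)e_j-e^{-i\lambda_j(x)t}e_j\|=O(\zeta)\quad\text{uniformly in }t .$$
Up to this error, $(e_1+e_j)/\sqrt2$ precesses as a qubit of frequency $\omega_j(x)$.

We use phase estimation in its semiclassical form [18,19]. It makes $b$ adaptive two-outcome measurements on fresh equatorial qubits, evolved for times $2^{b-1}t_0,\dots,2t_0,t_0$. It returns $\omega t_0$ modulo $2\pi$ within $2\pi k2^{-b}$, except with probability $O(1/k)$.

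Fix $t_0$ so that $|\omega_jt_0|\le1$, and take $k$ to be a large multiple of $d$. Apply the procedure to each of the $d$ gaps, and output a point of the ball that best fits the results. This uses $db$ uninterrupted experiments and time $O(2^b)$. It locates $x$ within $O(2^{-b})$, except with probability $0.01+O(b\zeta)$.

Now set $b_2=\frac12\log_2(1/\delta)+O(1)$ and $b_1=\lceil2\log_2b_2\rceil$. Run three stages:

1. Tomography to precision $c/b_1$, for a small constant $c$.
2. The procedure above with $b=b_1$, which gives precision $O(b_2^{-2})$.
3. The procedure above with $b=b_2$, which gives precision $\sqrt\delta$.

The total failure probability is at most $0.08+O(c)+O(1/b_2)<1/3$. The number of experiments is $db_2+O(b_1^2)$, and the total time is $O(\delta^{-1/2})$.

### 3. Models that are not rigid

Near each point of $\Omega$ there is a smooth unit vector field in $\ker\partial\lambda$. Its flow $\phi_s$ preserves the eigenvalues. Locally, therefore,
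$$\|U_{\phi_sx}(t)-U_x(t)\|_\infty\le\sum_j\|\Pi_j(\phi_sx)-\Pi_j(x)\|_\infty\le C's\quad\text{for all }t .$$
Any uninterrupted experiment then has Hellinger distance at most $C's$ between its outcome distributions at $x$ and $\phi_sx$. For $N$ adaptive experiments, the Hellinger affinity of the records is at least $(1-C'^2s^2/2)^N$. Their total variation distance is thus at most $C's\sqrt N$.

Take $s=3\sqrt\delta$. For small $\delta$ we have $|\phi_sx-x|>2\sqrt\delta$, so no estimate is acceptable for both points. The success probability $S(x)$ therefore obeys
$$S(x)+S(\phi_sx)\le1+C's\sqrt N .$$

Choose finitely many disjoint compact sets of total prior mass at least $0.99$, each inside the domain of one such flow. The restriction of the prior to each set is moved by $\phi_s$ by $o(1)$ in total variation as $s\to0$. Indeed, this holds for continuous densities, and these are dense in $L^1$. Integrating the last inequality bounds the overall success probability by $0.51+C's\sqrt N/2+o(1)$. Success probability $2/3$ thus requires $N=\Omega(1/\delta)$. ∎

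## Appendix E: Ising Models in a Transverse Field

We prove Proposition 4.

### 1. The uniform ring

The normalized parameters are $x=\sqrt n\,(J,h,g)$. Let $M_k=2^{-n}\mathrm{Tr}H^k$. For $n\ge5$, counting the products of terms that are proportional to the identity gives $M_2=nc_2$, $M_3=nc_3$ and $M_4-3M_2^2=nc_4$, where
$$c_2=J^2+h^2+g^2,\qquad c_3=6Jh^2,$$
$$c_4=-2(J^4+h^4+g^4)-4g^2h^2-8g^2J^2+24J^2h^2 .$$
In $c_4$, the terms $g^2h^2$ and $g^2J^2$ come from anticommuting pairs. The last term comes from two adjacent bonds and the longitudinal fields at their ends.

The Jacobian determinant of $(c_2,c_3,c_4)$ with respect to $(J,h,g)$ is
$$-192\,J^2hg\,(J^2+3h^2-g^2),$$
which does not vanish on $[2/3,1]^3$. Hence, for every unit direction $v$ in $x$-space, some $k\in\{2,3,4\}$ has $|\partial_v(nc_k)|\ge c\sqrt n$, with $c>0$ universal.

Powers of $H$ are conserved. As in Mazur's inequality [20],
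$$|\partial_vM_k|=k\,|\langle H^{k-1},\mathcal D_xV(v)\rangle|\le k\,\|H^{k-1}\|_2\,\|\mathcal D_xV(v)\|_2 .$$
Hypercontractivity gives $\|H^{k-1}\|_2=O(n^{(k-1)/2})$. It follows that $|\partial_v(nc_k)|\le O(n^{3/2})\,\|\mathcal D_xV(v)\|_2$ for $k=2,3,4$. Thus $\kappa=\Omega(1/n)$, and $\beta\le3$ gives $\chi=O(n)$.

### 2. Independent couplings and fields

For $z\in\{\pm1\}^n$, let $E(z)$ be the energy at $g=0$, and put $f_u(z)=h_u+\sum_vJ_{uv}z_v$. If the $E(z)$ are distinct, the eigenvalues are analytic near $g=0$ and even in each $g_u$. Second-order perturbation theory gives
$$\lambda_z=E(z)+\sum_u\frac{g_u^2z_u}{2f_u(z)}+O(|g|^4).$$
Take all $g_u$ equal and small, and divide the $g_u$ columns of $\partial\lambda$ by $g_u$. As $g\to0$, the columns tend to the functions $z_uz_v$ (for edges), $z_u$ and $z_u/f_u(z)$.

It suffices to find $J,h$ for which these functions are linearly independent. Independence is an open condition, so a small perturbation of $h$ then also makes the $E(z)$ distinct.

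Set $h_u=1$ and $J_{uv}=J$ on the edges, with $J\neq 0$ small. The degree-three part of the multilinear expansion of $z_u/f_u$ is $2J^2F_u+O(J^3)$, where
$$F_u=\sum_{\{v,w\}}z_uz_vz_w$$
and the sum runs over pairs of distinct neighbors of $u$. The functions $z_u$ and $z_uz_v$ have no degree-three part, so we need only show that the $F_u$ are independent.

If $u$ has non-adjacent neighbors $v,w$, the monomial $z_uz_vz_w$ occurs in $F_u$ alone. On the complete graph, $\sum_ua_uF_u=0$ means $a_u+a_v+a_w=0$ for all triples, which forces $a=0$ when $n\ge4$. This proves part (b).

### 3. The chain without longitudinal fields

The Jordan–Wigner transformation gives eigenvalues $\sum_{k=1}^n\pm\epsilon_k$, where the $\epsilon_k$ are the singular values of the $n\times n$ bidiagonal matrix with entries $g_u$ and $J_{u,u+1}$ [21]. All moments of $H$ are polynomials in the $n$ elementary symmetric functions of the $\epsilon_k^2$, which are themselves polynomials in the parameters. The Jacobian of the moments thus has rank at most $n<2n-1=d$. This proves part (c). ∎
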